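# Forward Projections on Families with Specified Marginals: Rényi Entropy and the Slice Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximizer of Rényi entropy of order $\alpha<1$ among joint distributions with $n$ given marginals is studied. It is a forward projection for the relative $\alpha$-entropy, and its Shannon counterpart is the product measure. It is shown to be close to a strongly dependent distribution that does not involve $\alpha$: one common quantile is drawn, and each coordinate is then drawn uniformly from the corresponding level set of its density. The two distributions can be coupled so that on average at most $2/(1-\alpha)$ coordinates differ, whatever $n$, the alphabets and the marginals. The maximum entropy is determined by a one-dimensional integral, up to an additive constant that depends only on $\alpha$. Both constants are best possible for every $\alpha$. For orders $1-\lambda/n$ and equal marginals, the exact threshold in $\lambda$ at which independence is lost is also found.

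## I. Introduction

Shannon entropy is subadditive: $H(X_1,\dots,X_n)\le\sum_iH(X_i)$, with equality for independent variables. An observer who knows only the marginals, and who follows the maximum entropy principle, will therefore adopt the product measure. This one inequality identifies both the maximizer and the maximum.

Kumar and Sundaresan [1] developed the corresponding principle for the relative $\alpha$-entropy
$$\mathscr I_\alpha(P,Q)=\frac{\alpha}{1-\alpha}\log\int pq^{\alpha-1}d\mu-\frac1{1-\alpha}\log\int p^\alpha d\mu+\log\int q^\alpha d\mu .$$
A minimizer over the first argument is called a forward projection. The forward projection of the reference measure $\mu$ is the maximizer of the Rényi entropy $H_\alpha(P)=\frac1{1-\alpha}\log\int p^\alpha d\mu$. They characterized projections under finitely many linear constraints, and asked whether the characterization extends to specified marginals [1, Sec. VII, item 5].

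Behind this lies a question that appears not to have been raised. *When many marginals are specified, what kind of dependence does the principle prescribe?* The formal Lagrange solution does not say, since it involves $n$ unknown functions tied by nonlinear integral equations.

As an example, take $n$ switches, each of which is on with probability $1/10$. Shannon's principle predicts that about $n/10$ are on. We shall see that every order $\alpha<1$ makes the following prediction, up to a bounded mean number of switches. With probability $4/5$ all switches are off, and with probability $1/5$ they are set by fair coins. We call the general form of this distribution the *slice coupling*.

Throughout, $0<\alpha<1$ and $b:=1/(1-\alpha)$. Our results are as follows.

- The maximizer is within mean Hamming distance $2b$ of the slice coupling. The factor $2$ cannot be lowered for any $\alpha$ (Theorem 5).
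- The maximum entropy exceeds an explicit functional of the marginals by an amount between $0$ and $b\log b-\log\Gamma(b)-(b-1)\gamma$, where $\gamma$ is Euler's constant. Both ends are sharp (Theorem 6). This takes the place of subadditivity.
- The projection exists exactly when this functional is finite, and it is characterized by a power law (Theorems 3 and 6). This answers the question of [1] for Rényi entropy maximization with $\alpha<1$.
- For equal marginals and $n(1-\alpha)\to\lambda$, independence survives exactly up to an explicit threshold (Theorem 7). For Gaussian marginals on the line the threshold is $\lambda=2$.

Linden, Mosonyi and Winter [3] showed that marginal entropies of order $\alpha$ do not bound the joint entropy of that order from above. Substitutes for subadditivity are given in [4], [5]; Remark 4 compares ours with the bound obtained by changing the order. Bunte and Lapidoth [6] found the supremum of the Rényi entropy rate under a marginal cost constraint. For $\alpha<1$ it is the logarithm of the size of the support. Bertrand [7] studied the maximizer of order two for two marginals on finite alphabets. Jizba and Korbel [8] noted that the product of two nonuniform marginals is not the maximizer, and solved two models with mean-energy constraints. We know of no earlier description of the maximizer, or of the maximum, that is uniform in $n$ and in the marginals.

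Two of our tools are borrowed. Writing a density as a mixture of uniform distributions on its level sets, by means of an auxiliary exponential variable, is the basis of slice sampling [9]. The same mixture underlies the layered entropy [10]. Writing a power law as a gamma mixture of Gibbs measures is standard [8], [11], [12].

Section II defines the slice coupling, and Section III establishes the existence and form of the projection. Sections IV and V contain the two sharp bounds. Section VI treats orders close to one, and Section VII lists some open questions.

## II. The Slice Coupling

For $i=1,\dots,n$, let $\mu_i$ be a $\sigma$-finite measure on a standard Borel space $\mathbb X_i$, and let $P_i$ be a probability measure with density $p_i$. We discard the set where $p_i=0$. Put $\mathbb X=\prod_i\mathbb X_i$ and $\mu=\prod_i\mu_i$. Let $\mathbb L$ be the family of probability measures $\tilde Q\ll\mu$ with marginals $P_1,\dots,P_n$, and let
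$$M:=\sup_{\tilde Q\in\mathbb L}\int\tilde q^{\,\alpha}d\mu,\qquad\text{so that}\qquad \sup_{\mathbb L}H_\alpha=b\log M .$$
Lower-case letters denote densities, and logarithms are natural. The *projection* is a member of $\mathbb L$ that attains the supremum, when the latter is finite.

Write $U_A$ for the normalized restriction of the reference measure to $A$, and put $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. For $A\subset A'\subset\mathbb X_i$ we have
$$d_{TV}(U_A,U_{A'})=1-\frac{\mu_i(A)}{\mu_i(A')}\le\log\frac{\mu_i(A')}{\mu_i(A)}.\tag{1}$$

**Definition 1 (Slice coupling).** For $0<v<1$, define $h_i(v)$ by $\int\min\{p_i,h_i(v)\}\,d\mu_i=v$. The *slice* of $P_i$ at $v$ is $A_i(v):=\{p_i>h_i(v)\}$, and its size is $\ell_i(v):=\mu_i(A_i(v))\in(0,\infty)$. The *slice coupling* is
$$S:=\int_0^1U_{A_1(v)}\times\dots\times U_{A_n(v)}\,dv .$$
We also put
$$\Lambda(v):=\prod_{i=1}^n\ell_i(v),\qquad J:=\alpha\int_0^1\Big(\frac{\Lambda(v)}v\Big)^{1-\alpha}dv .$$

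**Lemma 2.**

a) (*Marginals*). $S\in\mathbb L$.

b) (*Uniqueness of slices*). Let $B(v)$, $0<v<1$, be a decreasing family of sets of finite positive measure with $\int_0^1U_{B(v)}dv=P_i$. Then, for almost every $v$, $B(v)=A_i(v)$ up to a null set.

c) (*Entropy*). $H_\alpha(S)\ge b\log J$.

*Proof:* See Appendix A. ∎

## III. Existence, Uniqueness and Form of the Projection

**Theorem 3.** If $M<\infty$, the projection exists and is unique. A measure $Q\in\mathbb L$ is the projection if and only if
$$q(x)^{\alpha-1}=f_1(x_1)+\dots+f_n(x_n)\quad\text{a.e.},\qquad 0\le f_i\in L^1(P_i).\tag{2}$$
In that case $\mathscr I_\alpha(\tilde Q,Q)=H_\alpha(Q)-H_\alpha(\tilde Q)$ for every $\tilde Q\in\mathbb L$.

*Remark 1:* The existence theorem [1, Th. 8] needs closedness in $L^\alpha(\mu)$, which can fail here. On $[0,1]^2$, the density equal to $k$ on $k$ diagonal squares has uniform marginals and tends to $0$ in $L^\alpha$. We use the Cauchy-sequence method of [1], [2], and then show that no mass is lost. The exchange of coordinates in the proof is a familiar device; see [13] on additive decompositions.

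*Proof:* Call $g\ge0$ a *subcoupling* if its marginal densities satisfy $g_i\le p_i$. If its mass is $1-\delta<1$, then $g+\delta^{1-n}\prod_i(p_i-g_i)$ is the density of a member of $\mathbb L$. Hence every subcoupling satisfies $\int g^\alpha d\mu\le M$, with strict inequality if $\delta>0$ and $M<\infty$.

*Existence and uniqueness:* For $s,t\ge0$, not both zero,
$$\Big(\frac{s+t}2\Big)^\alpha-\frac{s^\alpha+t^\alpha}2\ge\frac{\alpha(1-\alpha)}8(s-t)^2(s+t)^{\alpha-2}.$$
As $\mathbb L$ is convex, a maximizing sequence therefore satisfies
$$\Delta_{jk}:=\int(q_j-q_k)^2(q_j+q_k)^{\alpha-2}d\mu\to0 .$$
Hölder's inequality gives $\int|q_j-q_k|^\alpha d\mu\le\Delta_{jk}^{\alpha/2}(2M)^{1-\alpha/2}$. So the sequence has a limit $q$ in $L^\alpha(\mu)$, and $\int q^\alpha d\mu=M$. By Fatou's lemma along an a.e. convergent subsequence, $q$ is a subcoupling. Its mass must then be $1$. Uniqueness follows from strict concavity.

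*Necessity of (2):* Put $u=q^{\alpha-1}$ and let $\tilde Q\in\mathbb L$. The quotient $t^{-1}[(q+t(\tilde q-q))^\alpha-q^\alpha]$ has nonpositive integral and increases as $t\downarrow0$. Monotone convergence gives
$$\int u\,d\tilde Q\le M=\int u\,dQ.\tag{3}$$
Taking $\tilde Q=\Pi:=\prod_iP_i$ shows that $q>0$ a.e. and $u\in L^1(\Pi)$.

Fix $i$, and let $\sigma$ act on pairs $(x,y)\in\mathbb X^2$ by exchanging $x_i$ and $y_i$. Put
$$G(x,y)=u(x)+u(y),\qquad r(x,y)=q(x)q(y),\qquad r_0=\min\{r,r\circ\sigma\}.$$
The function $r_0\,\mathrm{sgn}(G-G\circ\sigma)$ is odd under $\sigma$. It thus integrates to zero against every bounded function of the form $g(x_j)+g(y_j)$. So $r+r_0\,\mathrm{sgn}(G-G\circ\sigma)$ is a probability density on $\mathbb X^2$, and the average $\tilde Q$ of its two $\mathbb X$-marginals lies in $\mathbb L$. Moreover,
$$2\int u\,d\tilde Q=2M+\tfrac12\iint r_0\,|G-G\circ\sigma|\,d\mu\,d\mu .$$
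By (3), $G=G\circ\sigma$ a.e.

Integrate this identity over $y\sim\Pi$. With $E_i$ denoting integration of the $i$th coordinate against $P_i$, we get $u-E_iu=g_i(x_i)$ for some $g_i\in L^1(P_i)$. Telescoping gives $u=\int u\,d\Pi+\sum_ig_i$. Since $u\ge0$ and $\mu$ is a product measure, the essential infima of the $g_i$ are finite and add up to at least $-\int u\,d\Pi$. Redistributing constants gives (2).

*Sufficiency:* Under (2), $\int q^{\alpha-1}d\tilde Q$ has the same finite value $\int q^\alpha d\mu$ for all $\tilde Q\in\mathbb L$. Integrating $\tilde q^{\,\alpha}\le q^\alpha+\alpha q^{\alpha-1}(\tilde q-q)$ shows that $Q$ is the projection. Substituting in the definition of $\mathscr I_\alpha$ gives the last assertion. ∎

By (2), the projection is the law of $X$ when $(W,X)$ has the joint density
$$\frac{w^{b-1}}{\Gamma(b)}\exp\Big\{-w\sum_if_i(x_i)\Big\},\qquad w>0.\tag{4}$$
Put $Z_i(w)=\int e^{-wf_i}d\mu_i$ and $\mathcal Z=\prod_iZ_i$. Then $W$ has the density
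$$\omega(w)=w^{b-1}\mathcal Z(w)/\Gamma(b).\tag{5}$$
In particular each $Z_i$, being monotone, is finite for all $w>0$. Given $W=w$, the $X_i$ are independent, with laws $P_{i,w}$ of density $e^{-wf_i}/Z_i(w)$. It also follows from (4) that $p_i$ is a strictly decreasing function of $f_i$.

Given $X$, the variable $W$ is gamma distributed with shape $b$ and rate $\sum_if_i(X_i)$. Hence
$$\sum_iE[Wf_i(X_i)]=b,\qquad (b-1)\,E[1/W]=\sum_iEf_i(X_i)=M.\tag{6}$$
The right-hand side of the first identity does not depend on $n$. This will force most of the $P_{i,W}$ to be nearly uniform on a level set.

## IV. Distance from the Slice Coupling

We begin with a lemma on a single Gibbs measure. The index $i$ is omitted.

**Lemma 4.** Let $f\ge0$, with $0<Z(w)<\infty$ for all $w>0$. Fix $w$, let $X$ have density $e^{-wf}/Z(w)$, and put $\epsilon=w\,Ef(X)$. With $\Theta$ an independent standard exponential variable, define
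$$F=f(X)+\Theta/w,\qquad L(z)=\mu\{f<z\},\qquad \xi=\log L(F).$$

a) $F$ has density $wL(z)e^{-wz}/Z(w)$. Given $F$, the variable $X$ is uniform on $\{f<F\}$.

b) If $\xi'$ is an independent copy of $\xi$, then $E|\xi-\xi'|\le2\epsilon$.

c) Let $G(z)=\Pr(F>z)$, so that $T=G(F)$ is uniform on $(0,1)$. Then $E[\xi\log(1/T)]\ge\log Z(w)+\epsilon$.

*Proof:* The joint density of $(X,F)$ is $we^{-wz}1\{f(x)<z\}/Z(w)$, which gives a). For the rest, we may rescale $f$ and take $w=1$.

Let $\varphi$ be the density of $F$, and let $z_0=\operatorname{ess\,inf}f\ge0$. Since $L$ is nondecreasing, $G\ge\varphi$. So the hazard rate $r=\varphi/G$ lies in $(0,1]$ on $(z_0,\infty)$. There, put
$$\eta(z)=z+\log G(z)=z_0+\int_{z_0}^z(1-r),$$
and let $D=1/r(F)-1$. Then
$$\xi=\log Z(1)+\eta(F)+\log r(F),\qquad 0\le-\log r(F)\le D.\tag{7}$$
Note that $0\le\eta(F)\le F$, that $F$ has all moments, and that $E\eta(F)=EF-1=\epsilon$. For a function $a\ge0$ on $(0,1)$ with $A(t)=\int_0^ta$, Tonelli's theorem gives
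$$E[a(T)\eta(F)]=z_0A(1)+\int_{z_0}^\infty(1-r)A(G)\,dz=z_0A(1)+E\Big[D\,\frac{A(T)}T\Big].$$
The choices $a(t)=1$, $2t$ and $\log(1/t)$ yield
$$\epsilon=z_0+ED,\qquad E[2T\eta(F)]=z_0+E[TD],\qquad E\big[\eta(F)\log\tfrac1T\big]=\epsilon+E\big[D\log\tfrac1T\big].$$
The third identity and (7) prove c).

As $\xi$ is a nondecreasing function of $F$, we have $\frac12E|\xi-\xi'|=E[(1-2T)\xi]$. By (7), the first two identities, and $2T-1\le T$,
$$\begin{aligned}E[(1-2T)\xi]&=E[(1-T)D]+E\big[(2T-1)(-\log r(F))\big]\\&\le E[(1-T)D]+E[TD]\le\epsilon .\end{aligned}$$
This proves b). ∎

We apply Lemma 4 to each coordinate, conditionally on $W$, and obtain variables $F_i,\xi_i,T_i$. Let $V=\int_0^W\omega$, which is uniform on $(0,1)$. Let $z_i(\cdot)$ be the nonincreasing function for which $z_i(V)$ has the law of $F_i$. By Lemma 4-a), $P_i=\int_0^1U_{\{f_i<z_i(v)\}}dv$. Lemma 2-b) then shows that, up to null sets,
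$$A_i(V)=\{f_i<z_i(V)\},\qquad\text{and so}\qquad \xi_i^*:=\log\ell_i(V)\ \text{ has the law of }\xi_i.\tag{8}$$

For probability measures $Q,S$ on $\mathbb X$, let $d_H(Q,S)$ be the infimum of $E\,\#\{i:X_i\ne Y_i\}$ over all couplings of $X\sim Q$ and $Y\sim S$. This distance is not divided by $n$.

**Theorem 5 (Distance from the slice coupling).** For every $n$ and all marginals with $M<\infty$, the projection $Q$ satisfies
$$d_H(Q,S)\le\frac2{1-\alpha}.$$
For each $\alpha$ the constant is best possible, even for equal marginals on finite alphabets with counting measure.

*Remark 2:* For equal marginals, $Q$ and $S$ are exchangeable, so the coupling may be symmetrized. Any $k$ coordinates of $Q$ are then within total variation distance $2kb/n$ of the slice coupling of $k$ coordinates. If the projections exist for all $n$, as they do on a finite alphabet, their limit is thus the same for every $\alpha<1$.

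*Proof:* Given $W$, the law of $X$ is $\prod_iP_{i,W}$. Let $Y$ have conditional law $\prod_iU_{A_i(V)}$, so that $Y\sim S$, and couple each pair $(X_i,Y_i)$ maximally. By (6), it suffices to prove
$$E\,d_{TV}\big(P_{i,W},U_{A_i(V)}\big)\le2E[Wf_i(X_i)].\tag{9}$$

Omit the index $i$. The measure $P_W$ is the conditional mean of $U_{\{f<F\}}$ given $W$. By (8), the sets $\{f<F\}$ and $A(V)$ are nested. So, by (1) and convexity, the left-hand side of (9) is at most $E|\xi-\xi^*|$.

Let $\xi'$ be a copy of $\xi$ that is conditionally independent given $W$. Lemma 4-b) gives $E|\xi-\xi'|\le2E[Wf(X)]$. It remains to show
$$E|\xi-\xi^*|\le E|\xi-\xi'|.\tag{10}$$

Fix a real $y$ and put $g(v)=\Pr(\xi>y\mid V=v)$. The densities in Lemma 4-a) have monotone likelihood ratios in $w$, so $g$ is nonincreasing. Put $v_0=\int_0^1g$. Since $\xi^*$ is a nonincreasing function of $V$ with the law of $\xi$, the event $\{\xi^*>y\}$ is a.s. $\{V<v_0\}$. The probability that exactly one of $\xi,\xi^*$ exceeds $y$ is therefore $2\Delta$, where
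$$\Delta=\int_0^{v_0}(1-g)=\int_{v_0}^1g .$$
If $v_0\in\{0,1\}$, then $\Delta=0$. Otherwise, the probability that exactly one of $\xi,\xi'$ exceeds $y$ is
$$2\int_0^1g(1-g)\ge2g(v_0)\Delta+2(1-g(v_0))\Delta=2\Delta .$$
Integrating over $y$ proves (10). Sharpness is shown in Appendix B. ∎

## V. A Sharp Substitute for Subadditivity

**Theorem 6 (The maximum entropy).** Let $C_\alpha:=b\log b-\log\Gamma(b)-(b-1)\gamma$. For every $n$ and all marginals,
$$b\log J\ \le\ H_\alpha(S)\ \le\ \sup_{\tilde Q\in\mathbb L}H_\alpha(\tilde Q)\ \le\ b\log J+C_\alpha.\tag{11}$$
The first two inequalities are equalities for uniform marginals. The constant $C_\alpha$ is best possible for each $\alpha$.

*Remark 3:* By Theorem 3, the projection exists if and only if $J<\infty$, and then $\mathscr I_\alpha(S,Q)\le C_\alpha$. For instance, $C_{1/2}=2\log2-\gamma<0.81$.

*Remark 4:* For equal marginals $P$, Hölder's inequality gives the bound $nH_\beta(P)$, where $n\beta/(1-\beta)=\alpha/(1-\alpha)$; compare the chain rules of [4]. For the standard exponential law, $\ell(v)$ solves $v=(1+\ell)e^{-\ell}$. By (11) and Stirling's formula, the maximum is then $n\log\frac{n(1-\alpha)}{e\alpha}+O(\log n)$. The bound $nH_\beta(P)$ exceeds this by $n+O(\log n)$.

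*Proof:* The first two inequalities follow from Lemma 2. For uniform marginals $\Lambda$ is constant and $J=\Lambda^{1-\alpha}=M$. Sharpness of $C_\alpha$ is shown in Appendix C. We prove the last inequality in two steps.

(a) *Each $p_i$ takes finitely many values.* Then $\mu$ is finite and $M<\infty$. Each $f_i$ takes finitely many values, so $\sum_if_i$ is bounded away from $0$ and $\infty$. Thus $\omega$ is a finite mixture of gamma densities of shape $b>1$, and the $\xi_i$ are bounded. All expectations below are therefore finite.

Let $\zeta=\Theta/W$, with $\Theta$ standard exponential and independent of $W$. The survival function of $\zeta$ is $\hat\omega(z)=Ee^{-zW}$, so $V':=\hat\omega(\zeta)$ is uniform on $(0,1)$. By (6),
$$c:=E\zeta=\frac M{b-1}.$$

The variables $\zeta$ and $\log\ell_i(V')$ are both nondecreasing functions of $\zeta$. The first has the law of $W^{-1}\log(1/T_i)$, because $T_i$ is uniform and independent of $W$. The second has the law of $\xi_i$, by (8). The rearrangement inequality and Lemma 4-c) give
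$$E[\zeta\log\ell_i(V')]\ge E\big[W^{-1}\xi_i\log(1/T_i)\big]\ge E\big[W^{-1}\log Z_i(W)\big]+Ef_i(X_i).$$
Write $E'[\,\cdot\,]=E[\zeta\,\cdot\,]/c$. Summing over $i$ and using (6), we obtain
$$E'\log\Lambda(V')\ge E'\log\mathcal Z(W)+b-1.\tag{12}$$

Now $J=\alpha c\,E'\big[\zeta^{-1}(\Lambda(V')/V')^{1/b}\big]$ and $\alpha c=M/b$. By Jensen's inequality, followed by (12) and (5),
$$\begin{aligned}b\log\frac{bJ}M&\ge E'\big[\log\Lambda(V')-\log\hat\omega(\zeta)-b\log\zeta\big]\\&\ge\log\Gamma(b)+(b-1)\big(1-E'\log\Theta\big)-E'\log\frac{\zeta\,\hat\omega(\zeta)}{\omega(W)} .\end{aligned}$$
Here $E'\log\Theta=E[\Theta\log\Theta]=1-\gamma$. The pair $(W,\zeta)$ has density $\omega(w)we^{-wz}$, so
$$E'\frac{\zeta\,\hat\omega(\zeta)}{\omega(W)}=\frac1c\int_0^\infty\hat\omega(z)\int_0^\infty z^2we^{-wz}\,dw\,dz=\frac1c\int_0^\infty\hat\omega(z)\,dz=1 .$$
The $E'$-mean of the logarithm of this ratio is therefore at most $0$. Hence $b\log(bJ/M)\ge\log\Gamma(b)+(b-1)\gamma$, which is the required inequality.

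(b) *General marginals.* For $k\ge2$, put
$$\tau_k(v)=\frac{\lceil(k-1)v\rceil}k,\qquad P_{i}^{[k]}=\int_0^1U_{A_i(\tau_k(v))}\,dv .$$
These marginals fall under (a). Let $M_k$ and $J_k$ be the corresponding quantities. By Lemma 2-b), the slices of $P_i^{[k]}$ are the sets $A_i(\tau_k(v))$. Since $\tau_k(v)\ge(1-1/k)v$, we have $J_k\le(1-1/k)^{-\alpha}J$.

The function $\ell_i$ is continuous off a countable set. So (1) and dominated convergence give $P_i^{[k]}\to P_i$ in total variation. Pass to a subsequence along which the densities converge a.e. For $\tilde Q\in\mathbb L$, the function $\tilde q\prod_i\min\{1,p_i^{[k]}/p_i\}$ is a subcoupling of the $P_i^{[k]}$, and it converges a.e. to $\tilde q$. Fatou's lemma and (a) give
$$\int\tilde q^{\,\alpha}d\mu\le\liminf_kM_k\le e^{C_\alpha/b}J .$$
This completes the proof. ∎

## VI. Orders Close to One

Theorem 5 is informative when $n(1-\alpha)$ is large, while $\alpha=1$ gives independence. We now examine the passage between the two.

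Let all coordinates have the same reference measure $\mu_1$ and the same marginal $P$, with density $p$ and slice sizes $\ell$. Let the order $\alpha_n$ satisfy $\lambda_n:=n(1-\alpha_n)\to\lambda\in(0,\infty)$. Assume that
$$\int_0^1\ell(v)^{\lambda'}dv<\infty\quad\text{for some }\lambda'>\lambda .$$
This holds on finite alphabets and for log-concave densities on $\mathbb R^d$.

By Hölder's inequality, $J$ is bounded for large $n$. By Stirling's formula, so is $C_\alpha/b$. Theorem 6 then shows that the projection $Q_n$ exists for large $n$ and that $M$ is bounded. Let $Q_n^{(k)}$ be the law of its first $k$ coordinates.

For $t>0$ and a function $f$, put
$$K(t,y)=\big(te^{1-ty}\big)^{1/\lambda},\qquad \Psi_f(t)=\int K(t,f)\,d\mu_1 .$$
Let $f\in L^1(P)$ be positive, and let $\pi$ be a probability measure on $(0,\infty)$. Call the pair $(f,\pi)$ *canonical* if
$$\Psi_f\le1\qquad\text{and}\qquad p=\int K(t,f)\,\pi(dt)\ \text{ a.e.}$$
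Integration shows that $\pi$ is then carried by $\{\Psi_f=1\}$. For such $t$, let $R_t$ be the probability measure with density $K(t,f)$.

**Theorem 7 (Loss of independence).**

a) A canonical pair exists, and $f$ is unique. The representation $P=\int R_t\,\pi(dt)$ maximizes the mean of $e^{\lambda H(R)}$ among all representations of $P$ as a mixture of measures $R\ll\mu_1$.

b) Suppose that the law of $p(X)$, $X\sim P$, has finite or uncountable support. Then $\pi$ is unique, and $Q_n^{(k)}\to\int R_t^{\,k}\,\pi(dt)$ in total variation for every $k$.

c) $Q_n^{(k)}\to P^k$ in total variation for every $k$ if and only if $H(P)$ is finite and
$$\log\int p^s d\mu_1+(s-1)H(P)\le\frac{s-1-\log s}\lambda\qquad\text{for all }s>0.\tag{13}$$

*Remark 5:* For a Gaussian law on $\mathbb R^d$, the left-hand side of (13) equals $\frac d2(s-1-\log s)$. Independence therefore survives exactly when $\lambda\le2/d$. Fradelizi, Madiman and Wang [14] proved that this left-hand side is at most $d(s-1-\log s)$ for every log-concave density on $\mathbb R^d$. For all such densities, independence survives when $\lambda\le1/d$.

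*Proof:* We first identify the subsequential limits. By Theorem 3 and symmetry, $q_n^{\alpha_n-1}=\frac1n\sum_ig_n(x_i)$ for some $g_n\ge0$, and $\int g_n\,dP=M$ is bounded. Let $K_n$ be the kernel $K$ with $\lambda_n$ in place of $\lambda$. Put
$$\Psi_n(t)=\int K_n(t,g_n)\,d\mu_1,\qquad b_n=n/\lambda_n,\qquad c_n=\frac{b_n^{b_n}e^{-b_n}}{\Gamma(b_n)}\sim\sqrt{\frac{b_n}{2\pi}} .$$
The gamma integral gives
$$q_n(x)=c_n\int_0^\infty\prod_{i=1}^nK_n(t,g_n(x_i))\,\frac{dt}t .$$
So $\pi_n(dt)=c_n\Psi_n(t)^n\,dt/t$ is a probability measure. Since $t^{-1/\lambda_n}\Psi_n(t)$ is nonincreasing, $1\ge\pi_n((0,t])\ge c_n\Psi_n(t)^n/b_n$. Hence $\sup_t\Psi_n(t)\le1+o(1)$.

Each $g_n$ is a nonincreasing function of $p$. By Helly's theorem, every subsequence has a further one along which $g_n\to f$ a.e. and $\pi_n\to\pi$ vaguely on $(0,\infty)$. Fatou's lemma gives $f\in L^1(P)$ and $\Psi_f\le1$. Letting $t\to\infty$ in the latter shows that $f>0$ a.e.

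The density of $Q_n^{(k)}$ at $x$ is $\int\chi_n\Psi_n^{-k}d\pi_n$, where $\chi_n(t)=\prod_{i\le k}K_n(t,g_n(x_i))$. For a.e. $x$, the functions $\chi_n$ converge uniformly to $\chi=\prod_{i\le k}K(\cdot,f(x_i))$, which vanishes at $0$ and $\infty$. Also, $\int\chi_n\,dt/t$ is bounded.

Fix $\delta\in(0,1)$. The set $\{\Psi_n<1-\delta\}$ contributes $O(c_n(1-\delta)^{n-k})=o(1)$ both to the density and to $\int\chi_n\,d\pi_n$. Elsewhere, $1-o(1)\le\Psi_n^{-k}\le(1-\delta)^{-k}$. As $\delta$ is arbitrary, the density converges to $\int\chi\,d\pi$.

For $k=1$ this says that $p=\int K(t,f)\,\pi(dt)$. Integrating gives $1=\int\Psi_f\,d\pi$, so $\pi$ has mass one and $(f,\pi)$ is canonical. By Scheffé's lemma, along the subsequence,
$$Q_n^{(k)}\to\int R_t^{\,k}\,\pi(dt)\quad\text{in total variation, for every }k.\tag{14}$$

a) Existence has just been shown. Let $(f,\pi)$ be any canonical pair, and let $R\ll\mu_1$ satisfy $\int f\,dR=1/t<\infty$. Gibbs' inequality against the subprobability density $K(t,f)$ gives
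$$e^{\lambda H(R)}\le\int f\,dR,\tag{15}$$
with equality if and only if $R$ has density $K(t,f)$.

Where $\Psi_f(t)=1$ we have $\Psi_f'(t)=0$, that is, $\int f\,dR_t=1/t$. So each $R_t$ attains equality in (15). The largest mean of $e^{\lambda H(R)}$ is thus $\int f\,dP$, and $\pi$ attains it.

If $(\tilde f,\tilde\pi)$ is also canonical, it follows that $\int\tilde f\,dP=\int f\,dP$. Then $\pi$-almost every $R_t$ attains equality in (15) for $\tilde f$ as well. Hence $\int\tilde f\,dR_t=1/t$ and $K(t,\tilde f)=K(t,f)$, so $\tilde f=f$.

b) We have $p=\phi(f)$, where $\phi(y)=\int K(t,y)\,\pi(dt)$ is analytic and strictly decreasing on $(0,\infty)$. In the uncountable case, the support of the law of $f(X)$ accumulates in $(0,\infty)$. So $\phi$ is determined, and uniqueness of Laplace transforms determines $\pi$.

In the finite case, let $f$ take the values $y_1,\dots,y_m$. Then $t^{1-1/\lambda}\Psi_f'(t)$ is a nonzero combination of the functions $(1-ty_j)e^{-ty_j/\lambda}$. By Rolle's theorem it has at most $2m-1$ zeros. There is a critical point between any two maxima, so $\{\Psi_f=1\}$ has at most $m$ points. The vectors $(e^{-ty_j/\lambda})_{j\le m}$ at these points are linearly independent, so $\pi$ is again determined. In both cases, (14) gives convergence of the whole sequence.

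c) Suppose that $H(P)$ is finite and that $p=K(t_0,f)$ with $t_0=e^{-\lambda H(P)}$. Direct substitution gives
$$\Psi_f(st_0)=\big(se^{1-s}\big)^{1/\lambda}e^{(s-1)H(P)}\int p^sd\mu_1 .$$
For this $f$, the condition $\Psi_f\le1$ is thus the same as (13).

If $Q_n^{(2)}\to P^2$, then (14) shows that $R_t(B)$ has variance zero under $\pi$ for every measurable $B$. So $R_{t_0}=P$ for some $t_0$. Equality in (15) gives $t_0=e^{-\lambda H(P)}$, and (13) follows.

Conversely, assume (13), put $t_0=e^{-\lambda H(P)}$, and define $f$ by $p=K(t_0,f)$. Then $f\in L^1(P)$, and $\Psi_f\le1$ forces $f>0$. So $(f,\delta_{t_0})$ is canonical. For any canonical $(f,\pi)$, the function
$$y\mapsto\int \frac{K(t,y)}{K(t_0,y)}\,\pi(dt)$$
equals $1$ at $y=f(x)$ for a.e. $x$. It is strictly convex unless $\pi=\delta_{t_0}$. Strict convexity would leave $f$ at most two values, and then $\pi=\delta_{t_0}$ by b). So $\pi=\delta_{t_0}$ in all cases, and (14) finishes the proof. ∎

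## VII. Concluding Remarks

1. The measures $\mu_i$ are arbitrary. When they are probability measures, $-H_\alpha$ is the Rényi divergence of order $\alpha$ from their product. Our results therefore also describe the coupling that minimizes this divergence.

2. We have projected the reference measure. For a nonuniform prior $r$, the power law of [1] contains a further term $c\,r^{\alpha-1}$. In general this destroys the conditional independence in (4). Is there an analog of Theorem 5 for product priors?

3. Our method does not apply to $\alpha>1$, where the gamma representation (4) is unavailable.

4. The constant $C_\alpha$ is sharp in (11). We have not determined the best constant in the consequence $\mathscr I_\alpha(S,Q)\le C_\alpha$.

5. When the law of $p(X)$ has countably infinite support and (13) fails, we have identified $f$ and the form of all limit points. We have not shown that the limit is unique.

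## Appendix

### A. Proof of Lemma 2

Put $m(h)=\mu_i\{p_i>h\}$. Then $\int_0^hm=\int\min\{p_i,h\}\,d\mu_i$, so $h_i$ is the quantile function of the probability density $m$.

a) Substituting $h=h_i(v)$ gives, for a.e. $x$,
$$\int_0^1\frac{1_{A_i(v)}(x)}{\ell_i(v)}\,dv=\int_{\{m>0\}}1\{h<p_i(x)\}\,dh=p_i(x).$$

b) Put $k(v)=\int_0^vdt/\mu_i(B(t))$, which is continuous and strictly increasing. Put $v(x)=\sup\{v:x\in B(v)\}$, with $\sup\emptyset=0$. Then $p_i(x)=k(v(x))$ a.e., so $\{p_i>k(v)\}=\bigcup_{t>v}B(t)$ up to a null set. This is $B(v)$, up to a null set, at every continuity point of $\mu_i(B(\cdot))$. Therefore
$$\int_0^{k(v)}m=\int_0^vm(k(t))\,k'(t)\,dt=v,$$
and $k=h_i$.

c) Now put $B(v)=\prod_iA_i(v)$ and $k(v)=\int_0^vdt/\Lambda(t)$. As in b), the density of $S$ is $s(x)=k(v(x))$. Hence
$$s(x)^\alpha=\alpha\int_0^1k(v)^{\alpha-1}\frac{1_{B(v)}(x)}{\Lambda(v)}\,dv,\qquad\int s^\alpha d\mu=\alpha\int_0^1k(v)^{\alpha-1}dv .$$
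Since $\Lambda$ is nonincreasing, $k(v)\le v/\Lambda(v)$. So $\int s^\alpha d\mu\ge J$. ∎

### B. Sharpness in Theorem 5

Fix $m\ge2$ and $a,\theta\in(0,1)$. On an alphabet of $m$ letters, give one letter the probability $a/m$ and share the rest equally. Let $N$ count the coordinates equal to the rare letter, and put $\nu=n/m$. Under $S$, the count $N$ is binomial with parameters $(n,1/m)$ with probability $a$, and is zero otherwise.

By Theorem 3 and symmetry, $q^{\alpha-1}=c_0+c_1N$ with $c_0>0$. Also $c_1>0$, since otherwise $q$ would be nondecreasing in $N$, giving $E_QN\ge\nu$. So the law of $N$ under $Q$ is the binomial law reweighted by $(\delta_n+N)^{-b}$, for some $\delta_n>0$.

On $\{N\ge1\}$ these weights vary by a factor of at most $n^b$. Conditionally on $N\ge1$, therefore, $N/\nu\to1$, and fixed deviations have exponentially small probability. Since $E_QN=a\nu$, we get $a_n:=Q(N\ge1)\to a$. The binomial probability of $N=0$ is exponentially small, while $Q(N=0)\to1-a>0$. This forces $\delta_n\to0$.

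For $|N-\nu|\le\nu/2$,
$$\Big(\frac{\delta_n+N}{\delta_n+\nu}\Big)^{-b}=1-b\,\frac{N-\nu}{\delta_n+\nu}+O\Big(\frac{(N-\nu)^2}{n^2}\Big).$$
The binomial variance is $\nu(1-1/m)$, and its third absolute central moment is $O(n^{3/2})$. Hence
$$E_Q[N\mid N\ge1]=\nu-b(1-1/m)+o(1).$$
Using $E_QN=a\nu$ again gives $(a_n-a)\nu\to ab(1-1/m)$.

The function $\Phi=2\min\{N,\theta\nu\}-N$ changes by at most $1$ when one coordinate changes. Since $E_QN=E_SN$,
$$d_H(Q,S)\ge E_Q\Phi-E_S\Phi=2\theta\nu(a_n-a)+o(1)\to2\theta ab(1-1/m).$$
Letting $a,\theta\uparrow1$ and $m\to\infty$ gives $2b$. ∎

### C. Sharpness in Theorem 6

Fix $1<\theta<b$, and put $a=b-\theta$ and $\kappa=a/n$. On $(0,\infty)^n$ with Lebesgue measure, the gamma integral gives
$$\int\Big(1+\sum_ix_i^{1/\kappa}\Big)^{-s}dx=\Gamma(1+\kappa)^n\,\frac{\Gamma(s-a)}{\Gamma(s)},\qquad s>a.$$
Let $B_n$ be its value at $s=b$. Take the $P_i$ to be the marginals of $q=B_n^{-1}(1+\sum_ix_i^{1/\kappa})^{-b}$. Since $\alpha b=b-1$,
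$$M\ge\int q^\alpha dx=B_n^{1/b}\,\frac{b-1}{\theta-1},\qquad B_n\to e^{-a\gamma}\,\frac{\Gamma(\theta)}{\Gamma(b)} .$$

Let $G_\theta$ and $G_{1+\kappa}$ be independent gamma variables with unit rate and the indicated shapes. Each $P_i$ is the mixture of the densities proportional to $e^{-wx^{1/\kappa}}$, with $w$ distributed as $G_\theta$. By Lemma 4-a) and Lemma 2-b), $\ell_i(v)=z_\kappa(v)^\kappa$, where
$$\Pr\big(G_{1+\kappa}/G_\theta>z_\kappa(v)\big)=v .$$
Thus $\Lambda=z_\kappa^{\,a}$. As $\kappa\downarrow0$, $z_\kappa(v)$ decreases to $v^{-1/\theta}-1$, and $z_1(v)=O(v^{-1/\theta})$. By dominated convergence and $a+\theta=b$,
$$\lim_{n\to\infty}J\le\alpha\int_0^1v^{-(a/\theta+1)/b}\,dv=\frac{\alpha\theta}{\theta-1}.$$
Therefore
$$\liminf_{n\to\infty}b\log\frac MJ\ge b\log\frac b\theta+\log\Gamma(\theta)-\log\Gamma(b)-(b-\theta)\gamma .$$
The right-hand side tends to $C_\alpha$ as $\theta\downarrow1$. ∎
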